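# Measure Selection: Residuals and the Preservation of Rationality Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for selecting probability measures can be applied on the coarsest partition that expresses the given constraints. The main theorem of Jaeger (1998) states that this modification preserves weak independence, irrelevant information and, for dimension independent rules, relativization. We prove the first two claims for arbitrary constraint sets by a short argument based on one identity. The third claim is false as stated. We give a counterexample on four states and prove a corrected version.

## 1 INTRODUCTION

Probabilistic constraints seldom determine a single measure. A selection function $I$ narrows the set $J$ of their solutions to a preferred subset $I(J)$. Such functions are commonly judged by the rationality principles they satisfy, a test that favors entropy maximization (Shore & Johnson 1980, Paris & Vencovská 1990).

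The answers given by entropy maximization depend, however, on how finely the state space is divided. Halpern and Koller (2004) show that this dependence is hard to avoid for any nontrivial rule. Jaeger (1996) addresses it by replacing $I$ with a function $\tilde I$ that makes its selection on the coarsest partition $S_J$ in which $J$ can be expressed. Theorem 4.9 of (Jaeger 1998) states that $\tilde I$ inherits three principles from $I$.

The only proof of that theorem known to us is the sketch that accompanies it. The sketch takes the existence of $S_J$ from (Jaeger 1995). It then identifies $S_J$ on a product space by an indirect argument, which sets aside the states of probability zero, chooses two nearby marginals, constructs a coupling with a prescribed entry, and perturbs it. The argument for relativization is omitted.

Here we describe $S_J$ by *residuals*, in the way that the minimal automaton of a language is described (Nerode 1958). The existence of $S_J$ then takes a few lines, and its form on a product space can be read off identity (4) below. Section 3 proves the first two claims in this way, using no earlier result. The third claim cannot be proved as it stands, and section 4 refutes and repairs it.

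## 2 SELECTION FUNCTIONS AND THEIR PRINCIPLES

We work in the setting of (Jaeger 1998). State spaces are finite, $\Delta A$ is the set of probability measures on $A$, and a state is identified with its point mass. A *selection function* assigns to each $J\subseteq\Delta A$ a set $I(J)\subseteq J$, and commutes with bijections of state spaces. The function $I_{me}$ selects the members of $J$ of maximal entropy $H$. Operations on measures are applied to sets elementwise.

For a partition $S$ of $A$, let $P{\restriction}S\in\Delta S$ list the probabilities of the blocks. For $W\subseteq\Delta S$ put
$$Ext(W):=\{P\in\Delta A\mid P{\restriction}S\in W\}.$$
We say that $S$ *determines* $J$ if membership of $P$ in $J$ depends only on $P{\restriction}S$. Lemma 3.2 will provide a coarsest such partition $S_J$, and
$$\tilde I(J):=Ext(I(J{\restriction}S_J)).$$

A state or block is *null* for $J$ if every member of $J$ gives it probability zero. For $M\subseteq\Delta D$ and $N\subseteq\Delta D'$ we write $M\doteq N$ if the two sets coincide once their measures are extended by zero to $D\cup D'$. The function $I$ is *dimension independent* if adding null states does not affect it, that is, if $M\doteq N$ implies $I(M)\doteq I(N)$.

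Two of the principles concern constraints on marginals. For $X\subseteq\Delta B$ and $Y\subseteq\Delta C$ let
$$X*Y:=\{P\in\Delta(B\times C)\mid P{\restriction}B\in X,\ P{\restriction}C\in Y\},$$
where $P{\restriction}B$ and $P{\restriction}C$ are the marginals. The *irrelevant information principle* requires
$$I(X*Y){\restriction}B=I(X).\tag{1}$$
The *weak independence principle* requires, for all $E\subseteq B$ and $F\subseteq C$,
$$\inf I(X*Y)(E\times F)=\inf I(X)(E)\cdot\inf I(Y)(F),\tag{2}$$
and the same with $\sup$.

In these two principles we take the constraint sets and their selections to be nonempty. This excludes only a trivial case. If either principle is imposed on some $Y$ with $I(Y)=\emptyset$, it forces $I(X*Y)=\emptyset$ and then $I(X)=\emptyset$ for every $X$, so that $\tilde I=I$. (For (2), with $\sup\emptyset=0$ and $\inf\emptyset=1$, use the supremum on $B\times C$ and the infimum on $\emptyset\times C$.)

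The third principle concerns a disjoint union $A=B\cup C$. For nonempty $X$ and $Y$, let $X\oplus Y$ consist of the mixtures $sQ+(1-s)R$ with $Q\in X$ and $R\in Y$. Jaeger does not specify whether a constraint on an undefined conditional distribution counts as satisfied. We therefore treat both the *wide* reading $0\le s\le1$ and the *strict* reading $0<s<1$. The *relativization principle* requires
$$I(X\oplus Y)|B=I(X)\quad\text{whenever }I(Y)\ne\emptyset,\tag{3}$$
where $W|B$ is the set of conditionals on $B$ of those $P\in W$ with $P(B)>0$.

## 3 WEAK INDEPENDENCE AND IRRELEVANT INFORMATION

### 3.1 RESIDUALS

Two states should share a block when mass can be moved between them without affecting membership in $J$. This idea underlies criterion (13) of (Jaeger 1998). We express it as the equality of two sets, one attached to each state.

**Definition 3.1** For $J\subseteq\Delta A$, $a\in A$ and $0<t<1$, the *residual* of $J$ at $a$ is
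$$J_t(a):=\{P\in\Delta A\mid ta+(1-t)P\in J\}.$$
Write $a\sim a'$ if $J_t(a)=J_t(a')$ for all sufficiently small $t$.

This is plainly an equivalence relation. The measures of the form $ta+(1-t)P$ are exactly those with mass at least $t$ at $a$. Hence, for small $t$, the residual $J_t(a)$ is empty if and only if $a$ is null. In particular, the null states, if there are any, form one class.

The next two lemmas recover theorem 4.4 and equation (15) of (Jaeger 1998).

**Lemma 3.2** The classes of $\sim$ form the coarsest partition $S_J$ that determines $J$.

**Proof:** Let $S$ determine $J$, and let $a,a'$ lie in one block of $S$. Then $ta+(1-t)P$ and $ta'+(1-t)P$ always agree on $S$, so $a\sim a'$.

Conversely, $a\sim a'$ says that moving a sufficiently small mass from $a$ to $a'$ never affects membership in $J$. A larger move is a finite succession of small ones. Thus we can move all the mass of each class to a fixed representative without affecting membership, and the result depends only on the probabilities of the classes. $\square$

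**Lemma 3.3** The non-null blocks of $S_{X*Y}$ are the products of a non-null block of $S_X$ with a non-null block of $S_Y$.

**Proof:** Marginalization is linear, so
$$(X*Y)_t(b,c)=X_t(b)*Y_t(c).\tag{4}$$
Product measures show that a set $U*V$ is nonempty exactly when $U$ and $V$ are, and that its sets of marginals are then $U$ and $V$. By (4), therefore, $(b,c)$ is non-null exactly when $b$ and $c$ are, and non-null states satisfy $(b,c)\sim(b',c')$ exactly when $b\sim b'$ and $c\sim c'$. $\square$

### 3.2 THE PRESERVATION THEOREM

The partition $S_{X*Y}$ differs from $S_X\times S_Y$ only in that the null rectangles are merged. Since $I$ is not assumed to be dimension independent, this difference needs an argument, which the original sketch does not give. The principles themselves provide one.

**Lemma 3.4** Let $M\subseteq\Delta D$ and $N\subseteq\Delta D'$ be nonempty, with $M\doteq N$. Under irrelevant information, $I(M)\doteq I(N)$. Under weak independence, $I(M)$ and $I(N)$ give each event the same infimum and the same supremum.

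**Proof:** Let $D_0$ be the common set of non-null states, and fix $d\in D_0$. The sets
$$M*\{d\}\subseteq\Delta(D\times D'),\qquad N*\{d\}\subseteq\Delta(D'\times D)$$
consist of the same measures on $D_0\times\{d\}$, and their state spaces have equal size. A bijection fixing $D_0\times\{d\}$ pointwise therefore gives $I(M*\{d\})\doteq I(N*\{d\})$. For the first claim, apply (1). For the second, apply (2) to $E\times\{d\}$ with $E\subseteq D_0$, using $I(\{d\})=\{d\}$. $\square$

**Theorem 3.5** If $I$ satisfies irrelevant information, so does $\tilde I$. If $I$ satisfies weak independence, so does $\tilde I$.

**Proof:** Put $J=X*Y$, $K=X{\restriction}S_X$ and $L=Y{\restriction}S_Y$. Regard $T=S_X\times S_Y$ as a partition of $B\times C$. Then $P\in J$ if and only if $P{\restriction}T\in K*L$, so lemma 3.3 gives
$$J{\restriction}S_J\doteq K*L.\tag{5}$$

*Irrelevant information.* Suppose that $w\in\Delta T$ and $Q\in\Delta B$ agree on $S_X$. They then have a common extension to $B\times C$: draw $b$ from $Q$, draw a block of $S_Y$ from $w$ conditioned on the block of $b$, and let $c$ be a fixed element of the drawn block. Thus $Ext$ commutes with taking the first marginal. By (5), lemma 3.4 and (1),
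$$\tilde I(J){\restriction}B=Ext(I(K*L)){\restriction}B=Ext(I(K*L){\restriction}S_X)=Ext(I(K))=\tilde I(X).$$

*Weak independence.* For a partition $S$ and an event $E$, let $E^S$ be the set of blocks contained in $E$. The mass of any other block can be placed outside $E$, so $\inf Ext(W)(E)=\inf W(E^S)$. Also $(E\times F)^T=E^{S_X}\times F^{S_Y}$, and this set has the same non-null members as $(E\times F)^{S_J}$. By (5), lemma 3.4 and (2),
$$\begin{aligned}
\inf\tilde I(J)(E\times F)&=\inf I(K*L)(E^{S_X}\times F^{S_Y})\\
&=\inf I(K)(E^{S_X})\cdot\inf I(L)(F^{S_Y})\\
&=\inf\tilde I(X)(E)\cdot\inf\tilde I(Y)(F).
\end{aligned}$$
For suprema, repeat the computation with $E^S$ the set of blocks that meet $E$. $\square$

Some functions, such as $I_{me}$, select nothing from certain non-closed sets, and so satisfy the principles only on a restricted domain. The proof covers this situation too. It forms new constraint sets only by restriction to a partition, by $*$, and from single point masses. It therefore applies unchanged within the closed sets, the closed convex sets, or the polytopes.

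## 4 RELATIVIZATION

### 4.1 THE OBSTACLE

The remaining claim is that $\tilde I$ satisfies (3) whenever $I$ is dimension independent and satisfies (3). The function $I_{me}$ meets these hypotheses on either reading. Null states do not change entropy, and
$$H(sQ+(1-s)R)=H(s,1-s)+sH(Q)+(1-s)H(R).$$
The maximum over $s$ is attained at a unique interior point and equals $\ln(e^{H(Q)}+e^{H(R)})$. This is strictly increasing in both entropies, which gives (3). Nevertheless $\tilde I_{me}$ violates (3).

**Example 4.1** On the wide reading, take $B=\{1,2,3\}$, $C=\{4\}$, $X=\{Q\mid Q(1)=Q(2)\}$ and $Y=\Delta C$. Then $\tilde I_{me}(Y)\neq\emptyset$, and $J=X\oplus Y$ is given by the single equation $P(1)=P(2)$.

Any move of mass that involves state 1 or state 2 destroys this equation, and no other move does. So $S_X$ consists of singletons, while $S_J=\{\{1\},\{2\},\{3,4\}\}$. Hence
$$\tilde I_{me}(X)=\{(\tfrac13,\tfrac13,\tfrac13)\},\qquad
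\tilde I_{me}(J)=\{(\tfrac13,\tfrac13,u,\tfrac13-u)\mid0\le u\le\tfrac13\}.$$
For $u=0$ the conditional on $B$ is $(\frac12,\frac12,0)$, which is not in $\tilde I_{me}(X)$.

**Example 4.2** On the strict reading, take $B=\{1,2\}$, $C=\{3,4\}$, $X=\{Q\mid Q(1)>0\}$ and $Y=\{R\mid R(3)>0\}$. From each of these sets $\tilde I_{me}$ selects only $(\frac12,\frac12)$. The set $J=X\oplus Y$ is given by $P(1),P(3)>0$, so $S_J=\{\{1\},\{3\},\{2,4\}\}$. Thus $\tilde I_{me}(J)$ contains $(\frac13,0,\frac13,\frac13)$, whose conditional on $B$ is $(1,0)$.

### 4.2 WHAT IS PRESERVED

In both examples the conditioning event cuts through a non-null block of $S_J$. This is the only obstacle.

**Theorem 4.3** Let $I$ be dimension independent and satisfy relativization, on either reading. Let $J=X\oplus Y$ with $\tilde I(Y)\ne\emptyset$. Then $\tilde I(J)|B=\tilde I(X)$, provided that
$$\text{no non-null block of }S_J\text{ meets both }B\text{ and }C.\tag{6}$$
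On the strict reading, (6) holds whenever $X$ or $Y$ is closed.

**Proof:** The partition $S_X\cup S_Y$ determines $J$. Conversely, the partition that $S_J$ induces on $B$ determines $X$, because for fixed $R\in Y$ we have $Q\in X$ if and only if $(Q+R)/2\in J$. So $S_J$ induces $S_X$ on $B$, and likewise $S_Y$ on $C$.

By (6), the partitions $S_J$ and $S_X\cup S_Y$ then have the same non-null blocks. With $K=X{\restriction}S_X$ and $L=Y{\restriction}S_Y$, this gives $J{\restriction}S_J\doteq K\oplus L$. Conditioning on a union of blocks commutes with $Ext$, and $I(L)\neq\emptyset$. Dimension independence and (3) now yield
$$\tilde I(J)|B=Ext(I(K\oplus L)|S_X)=Ext(I(K))=\tilde I(X).$$

For the last claim, assume by symmetry that $X$ is closed. Suppose that $b\in B$ and $c\in C$ share a non-null block. Choose $Q\in X$ and $R\in Y$ with $R(c)>0$. In $sQ+(1-s)R$, move all the mass of $c$ to $b$. The result lies in $J$, and its conditional on $B$ tends to the point mass $b$ as $s\to0$. Hence $b\in X$, so $(b+R)/2\in J$, and so $(c+R)/2\in J$. This measure gives $B$ probability zero, which the strict reading forbids. $\square$

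For entropy maximization, condition (6) is also necessary outside degenerate cases.

**Theorem 4.4** Let $J=X\oplus Y$, where $S_X$ has at least two non-null blocks. If $\tilde I_{me}(J)|B=\tilde I_{me}(X)\ne\emptyset$, then (6) holds.

**Proof:** Suppose that $b\in B$ and $c\in C$ share a non-null block of $S_J$, and let $G$ be the block of $b$ in $S_X$. Fix $R\in Y$ with $R(c)>0$. Moving mass from $c$ to $b$ in $(Q+R)/2$ shows that every $Q\in X$ stays in $X$ when a little of $b$ is mixed in.

If $Q(G)=0$, a small enough admixture increases the entropy on $S_X$. Applied to a $Q$ that charges another block, it also shows that the maximal entropy on $S_X$ is positive. So every $Q\in\tilde I_{me}(X)$ has $0<Q(G)<1$.

Now take $P\in\tilde I_{me}(J)$ with $P(B)>0$, so that $P(B\setminus G)>0$. Moving all the mass of $G$ to $c$ keeps $P$ in $\tilde I_{me}(J)$. The new conditional on $B$ gives $G$ probability zero, a contradiction. $\square$

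Table 1 collects the results.

| Principle | Preserved by $I\to\tilde I$ |
|---|---|
| Weak independence | + |
| Irrelevant information | + |
| Relativization, in general | − |
| Relativization, under (6) | + ($I$ dimension independent) |
| Relativization, strict reading and closed sets | + ($I$ dimension independent) |

Table 1: Preservation of the Three Principles

## 5 CONCLUSION

The blocks of $S_J$ are the classes of states with equal residuals, and the residuals of separate constraints on two marginals factor. These two facts replace the perturbation argument for weak independence and irrelevant information, and they require neither convexity nor closedness. Relativization behaves differently, because $S_J$ can merge states from opposite sides of the conditioning event. It is preserved when only null states are merged in this way, and can otherwise fail even for entropy maximization under one linear constraint.
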